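# Optimal Privacy–Utility–Eviction Tradeoffs for Training Data Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-data minimization coarsens attributes and drops records, within a utility tolerance $\epsilon$, so that every retained record hides in a large class. This paper asks what evicting a few more records buys *computationally*. For a table of $n$ records, let the risk of a minimized dataset be $\ln(n/k)$, where $k$ is its smallest class size. Assume additive or submodular utility degradation, and let $1/\alpha+1/\beta=1$. We give a PTIME algorithm that spends tolerance $\alpha\epsilon$, evicts at most $\eta n$ further records, and attains risk

$$\beta\cdot\mathrm{OPT}+\ln(1/\eta)+O_\alpha(1)$$

on every table. Unless P = NP, neither the coefficient of OPT nor that of $\ln(1/\eta)$ can be lowered. To our knowledge, this is the first approximation guarantee for full-domain $k$-anonymization with record suppression on arbitrary tables. We also compute a single view that reveals little beyond what *every* feasible view reveals.

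## 1 INTRODUCTION

Guo, Liu, Fan and Jin [1] formulate the Data Minimization Problem (DMP). It chooses a granularity for each attribute and a set of records, so as to minimize worst-case re-identification risk under a utility constraint. Their system TRIM pairs each attribute refinement with the *eviction* of the small classes that it creates. They show that DMP is NP-complete, and bound the risk of TRIM when risk is supermodular with bounded curvature. Simple tables violate this condition.

**Table 1: A dataset of 100 records.**

| age | diagnosis | #records |
|---|---|---|
| 70s | Ischemic | 49 |
| 80s | Hypertensive | 49 |
| 70s | Hypertensive | 1 |
| 80s | Ischemic | 1 |

**Example 1:** In Table 1, either attribute alone leaves classes of size 50, while the two together isolate two patients. Revealing diagnosis raises the risk by $\ln 2$ if it comes first, by $\ln 50$ if it follows age, and by 0 if it follows a duplicate of itself. Risk is thus neither submodular nor supermodular. Yet after two evictions, both attributes can be kept with classes of size 49. □

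A few records cause the spike in this example. This suggests a question: *does eviction make minimization tractable on every table, and how many records must be evicted for a given accuracy?*

**Contributions & Organization.** We determine this tradeoff up to lower-order terms.

*(1) Limits of efficient minimization (Section 3).* With tolerance $\alpha\epsilon$ and $\eta n$ extra evictions, beating the risk $\beta\cdot\mathrm{OPT}+\ln(1/\eta)$ by any fixed multiple of $\ln n$ is NP-hard.

*(2) A matching algorithm (Section 4).* We attain this risk, up to an additive constant, with linear inequalities that we call *entropy cuts*. The algorithm also certifies a lower bound on OPT.

*(3) Necessary views (Section 5).* One view with degradation $\alpha\epsilon$ reveals about $(\ln n)/\alpha$ nats per record, at most, beyond any feasible view. This bound is tight up to the rounding of $\alpha$.

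Section 2 reviews earlier work, and Section 6 lists open problems. The results are theoretical, and the appendices contain the full proofs.

## 2 BACKGROUND AND RELATED WORK

**Key concepts.** *Full-domain generalization* applies one hierarchy level per attribute to all records. Together with record suppression, it is the model of Samarati [2] and the search space of TRIM. *Local recoding* treats each cell separately.

**Related work.** Table 2 compares the guarantees.

**Table 2: Guarantees for anonymization.**

| Method | Recoding | PTIME | Guarantee |
|---|---|---|---|
| Lattice search [2, 3] | full-domain | ✗ | exact |
| Cell suppression [5] | local | ✓ | $O(k)$ in cost |
| TRIM [1] | full-domain | ✓ | needs supermodular risk of bounded curvature |
| This paper | full-domain | ✓ | optimal tradeoff on all tables; needs submodular degradation |

*Anonymization.* Exact full-domain algorithms [2, 3] search a lattice whose size is exponential in the number of attributes. Meyerson and Williams [4] prove that optimal attribute deletion is NP-hard. The approximation algorithms of [4–6] use local recoding, so their outputs are not solutions of DMP. Motwani and Xu [7] give greedy heuristics for deleting attributes under a bound on the number of distinct tuples. We use the same count as an intermediate objective.

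*Data minimization.* Recent methods learn generalizations [8] or suppress entries [9], and assess the resulting privacy empirically. Stadler et al. [10] show that useful representations must generally leak more than the task label. Section 5 uses a different baseline, namely the other feasible views.

*Techniques.* Conjugate bicriteria factors from threshold rounding appear for graph cuts in Hayrapetyan et al. [11]. Turning a failed rounding into a cutting plane follows Carr et al. [12]. Section 5 applies the Lagrangian of Cunningham's network attack problem [13] to entropy, whose submodularity is classical [14]. Our reductions start from a theorem of Guruswami and Lee [15]. The new ingredients are the entropy cuts, which couple attributes with records, and the tables that match their guarantee.

## 3 MINIMIZATION WITH EVICTION

This section fixes the model (Section 3.1) and gives the lower bounds (Section 3.2).

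### 3.1 Privacy and Utility Model

**Datasets.** Let $D$ be a set of $n\ge2$ records, some of which may have equal values. Let $E$ be a finite set of *refinements*, such as "age to the decade". Each $i\in E$ is given as a column $A_i$ on $D$. A partial order $i\prec j$ says that $j$ requires $i$.

A *view* is a down-closed set $S\subseteq E$. It gives record $t$ the *signature* $A_S(t)=(A_i(t))_{i\in S}$. A *minimized dataset* is a pair $(S,R)$ with $R\subseteq D$. Its *classes* are the maximal subsets of $R$ with equal signatures. Let $N(S,R)$ be their number and $k(S,R)$ their minimum size.

**Privacy risk.** Against an adversary who knows the exact quasi-identifiers, the score of [1, Proposition 1] is $\mathsf{leak}=-\ln k(S,R)$. We measure its increase over the fully generalized table:

$$\mathsf{risk}(S,R):=\ln\frac{n}{k(S,R)},\qquad \mathsf{risk}(S,\emptyset):=0.$$

Since classes are disjoint,

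$$N(S,R)\le e^{\mathsf{risk}(S,R)}.\tag{1}$$

**Utility.** Unless stated otherwise, the utility degradation is

$$\Delta U(S,R)=c(E\setminus S)+w(D\setminus R).$$

Here $c$ and $w$ are monotone submodular functions that vanish on $\emptyset$ and have rational values computable in PTIME.

This covers additive costs, as used in the hardness proof of [1]. It also covers the fraction of validation points on which a fixed tree ensemble consults a withheld refinement. The loss after retraining an arbitrary model need not have this form. In that case the guarantees apply to a surrogate that does.

### 3.2 Problem Formulation and Hardness

**Problem statement.**

- *Input*: $D$, $E$, $c$, $w$, and a tolerance $\epsilon>0$.
- *Output*: A dataset $(S,R)$ that is *feasible*, i.e., $\Delta U(S,R)\le\epsilon$.
- *Objective*: Minimize $\mathsf{risk}(S,R)$. The minimum is denoted by OPT.

We call $(S,R)$ *$(\alpha,\eta)$-feasible* if some $R'\supseteq R$ satisfies $\Delta U(S,R')\le\alpha\epsilon$ and $|R'\setminus R|\le\eta n$. The optimum may itself drop any records that it can afford. Throughout, parameters are rational, $\alpha>1$, and $\beta:=\alpha/(\alpha-1)$.

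**Theorem 1:** *Fix $\alpha>1$, $b>0$, $a\ge0$ and $\zeta>0$ with $\beta b+a<1$. There is $\eta_0>0$ such that, for $\eta=\eta_0n^{-a}$, it is NP-hard to distinguish the following cases:*

- *$\mathrm{OPT}\le b\ln n$;*
- *every $(\alpha,\eta)$-feasible dataset has risk above $(\beta b+a-\zeta)\ln n$.*

*This holds for additive costs, with each attribute either kept or dropped at unit cost.* □

**Proof sketch:** Attributes are the vertices of a hypergraph, and each edge carries a grid of records. A hidden balanced coloring lets the optimum drop almost a $1/\alpha$ fraction of every edge. In the negative case, even $\alpha$ times the budget leaves many grids fully exposed (Appendix A). □

Taking $a=0$ rules out any coefficient of OPT below $\beta$. Taking $b$ small rules out any coefficient of $\ln(1/\eta)$ below 1, whatever the coefficient of OPT. Taking $a$ near 1 shows that extra evictions are indispensable. Without them, finding classes of size $n^{0.01}$ is NP-hard even when size $n^{0.99}$ is feasible, for every constant $\alpha$.

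The utility model matters as well. The analysis in [1] takes the *retained utility* to be submodular, whereas we take the *degradation* to be submodular. The former assumption alone admits no useful guarantee.

**Proposition 2:** *Let the utility be a coverage function of $S$ plus $|R|$, and let $\Delta U$ be its decrease from $(E,D)$. For all $\alpha>1$ and $\zeta>0$ there is $\eta>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\le\zeta\ln n$ from the case where every $(\alpha,\eta)$-feasible dataset has a singleton class.* □

**Proof sketch:** Use the same family of tables, and require the view to meet every edge (Appendix B). □

## 4 MINIMIZATION BY ENTROPY CUTS

**Overview.** By (1), the optimum has at most $e^{\mathrm{OPT}}$ classes. Conversely, a dataset with $N$ classes reaches risk at most $\ln(N/\eta)$ after $\eta n$ evictions. It therefore suffices to find a cheap dataset with few classes. We do so by rounding a fractional solution. If the result has too many classes, one record from each class yields a new constraint.

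**Entropy cuts.** A *witness* for a view $S$ is a set $W$ of $N\ge1$ records with distinct signatures under $S$. Order $S$ arbitrarily, draw $X$ uniformly from $W$, and put

$$h_i:=H\big(A_i(X)\mid A_j(X):\ j\in S\text{ before }i\big).$$

These conditional entropies can be computed from group-by counts. By the chain rule, $\sum_{i\in S}h_i=\ln N$.

**Lemma 3:** *If $(S^*,R^*)$ has at most $K$ classes, where $K\ge1$, and $\rho=|W\cap R^*|/N$, then*

$$\sum_{i\in S\setminus S^*}h_i\ \ge\ \rho\ln\frac{\rho N}{K}.$$ □

**Proof sketch:** The entropy of $X$ given $A_{S\cap S^*}(X)$ lies between the two sides (Appendix C). □

**Example 2:** Let $W$ contain one record from each row of Table 1, so $h_1=h_2=\ln2$. Take $K=2$. By Lemma 3, keeping all four records requires dropping an attribute, and keeping both attributes requires $\rho\le1/2$. One inequality thus covers both vertical and horizontal minimization. □

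**Relaxation.** Variable $z_i$ stands for withholding refinement $i$, and $y_t$ for dropping record $t$. Let $\hat c(z)=\int_0^1c(\{i:z_i\ge\theta\})\,d\theta$ be the Lovász extension of $c$, and define $\hat w$ likewise. Let

$$P_0=\{(z,y)\in[0,1]^E\times[0,1]^D:\ z_i\le z_j\text{ for }i\prec j,\ \ \hat c(z)+\hat w(y)\le\epsilon\}.$$

For a witness with $N>(2\beta K)^\beta$, take rationals $g_i\in[h_i,\ h_i+1/(2\beta|E|)]$. Its *entropy cut* is the linear inequality

$$\rho(y)+\sum_{i\in S}g_i\Big(\frac{\rho(y)}{\alpha}-z_i\Big)\le\frac1\beta,\qquad\text{where }\rho(y):=\frac1N\sum_{t\in W}(1-y_t).\tag{2}$$

**Rounding.** A single threshold $u\in[1/\beta,1]$ controls both axes:

$$S_u=\{i:z_i<u/\alpha\},\qquad R_u=\{t:y_t\le1-u\}.$$

Raising $u$ refines attributes and evicts records at the same time.

> **Algorithm 1: Minimization by entropy cuts.**
>
> For $K=1,2,\dots$, run the ellipsoid method until it reports infeasibility. Process each point $(z,y)$ that it queries or outputs as follows.
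>
> 1. If $(z,y)\notin P_0$, answer with a violated inequality of $P_0$.
> 2. Otherwise choose $u\in[1/\beta,1]$ minimizing $\Delta U(S_u,R_u)$, and let $N=N(S_u,R_u)$.
> 3. If $N>(2\beta K)^\beta$, form $W$ from one record per class and answer with cut (2).
> 4. Otherwise evict every class of size below $\eta n/N$, output the result, and stop.

**Theorem 4:** *For $\eta\in(0,1]$, Algorithm 1 returns an $(\alpha,\eta)$-feasible dataset with*

$$\mathsf{risk}\ \le\ \beta\cdot\mathrm{OPT}+\ln(1/\eta)+\beta\ln(2\beta).$$

*It runs in PTIME when the numerator and denominator of $\alpha$ are given in unary. If $\Delta U$ is instead one monotone submodular function of all withheld refinements and records, the same bound holds with $(\alpha+1,\eta)$-feasibility.* □

**Proof sketch:** A random threshold has expected degradation at most $\alpha\epsilon$. Each cut excludes the current point. By Lemma 3, no cut excludes an optimum with at most $K$ classes (Appendix D). □

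Let $k^*$ be the smallest class size in an optimal dataset. With $\alpha=2$ the output has $k\ge\eta (k^*)^2/(16n)$. With $\alpha=1+\lceil\ln n\rceil$ it has $k\ge\eta k^*/44$. The last part of the theorem covers cell-based costs, where a cell is lost if either its refinement or its record is withheld.

**Auditability.** Suppose that the algorithm stops at $K>1$. The inequalities generated for $K-1$ form an infeasible linear system of polynomial size. An auditor can recompute them and conclude that $\mathrm{OPT}\ge\ln K$. This certifies the bound of Theorem 4 against all feasible datasets, including those never examined.

## 5 NECESSARY VIEWS

In [1], an operation is documented as necessary when it improves utility. A stricter reading calls information necessary only if every feasible solution reveals it. This section shows that the stricter requirement can be met approximately.

Let $k_S(t)$ be the size of the class of $t$ in $(S,D)$. Then $H(S)=\frac1n\sum_t\ln(n/k_S(t))$ is the entropy of a random record's signature. Define

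$$\mathsf{excess}(S):=\max\{H(S)-H(S\cap S^*):\ S^*\text{ a view with }c(E\setminus S^*)\le\epsilon\}.$$

The excess bounds the conditional entropy of $A_S$ given any such $A_{S^*}$.

**Theorem 5:** *For $\alpha>1$ and $\delta>0$, one can find in PTIME a view $S$ with $c(E\setminus S)\le\alpha\epsilon$ and $\mathsf{excess}(S)\le(\ln n)/\alpha+\delta$. There are arbitrarily large tables on which every view within this budget has excess at least $(\ln n)/(\lfloor\alpha\rfloor+1)$.* □

**Proof sketch:** Minimize $H(S)+\lambda c(E\setminus S)$, and compare the minimizer with $E$ and with $S\cap S^*$ (Appendix E). □

This view also serves small values of $k$, where Theorem 4 says little.

**Corollary 6:** *Suppose that some feasible dataset has all classes of size at least $k$. Take $S$ from Theorem 5 with $\alpha\ge2k(\ln n)/\eta$ and $\delta\le\eta/(2k)$. Evicting all classes of size below $k$ from $(S,D)$ gives an $(\alpha+1,\eta)$-feasible dataset.* □

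## 6 CONCLUSION

Under submodular degradation, the best risk attainable in PTIME is $\beta\cdot\mathrm{OPT}+\ln(1/\eta)$, up to lower-order terms, unless P = NP. No assumption on the table is needed.

Three questions remain open:

- (a) Theorem 1 covers small constant and polynomially small $\eta$. Is $\beta$ optimal for every constant $\eta$?
- (b) Is a logarithmic $\alpha$ needed to obtain $k=\Omega(\eta k^*)$?
- (c) Can $\alpha+1$ be improved for cell-based costs?

## A PROOF OF THEOREM 1

We use the following result.

**Theorem (Guruswami and Lee [15]).** *For all integers $p,Q\ge2$ and all $\nu>0$, there is $\sigma>0$ such that the following cases are NP-hard to distinguish for a $pQ$-uniform hypergraph $(V,F)$.*

- *YES: $V$ has a $p$-coloring in which every edge contains every color at least $Q-1$ times.*
- *NO: every set of at least $\nu|V|$ vertices contains at least $\sigma|F|$ edges.*

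We allow repeated edges and treat the copies as distinct. Probability weights $\mu_f$ on edges can be replaced by $\lceil\mu_f|F|\rceil$ copies, which at most halves $\sigma$.

**Proof:** We build a family of tables, choose its parameters, and check the two cases.

*(1) Construction.* Let $r=pQ$, and take positive integers $s<r$, $q$, $M_1$ and $M_2$. Set $E=V$, with no precedence constraints. For $f\in F$ and $x\in\{0,\dots,q\}^f$, the record $t_{f,x}$ has value $(f,x_v)$ in each column $v\in f$, and $\bot$ elsewhere. The table consists of:

- $M_1$ copies of each $t_{f,x}$ where $x$ has no zero entry (*core records*);
- $M_2$ copies of each $t_{f,x}$ where $x$ has exactly $s$ nonzero entries (*cover records*).

There are $|F|q^rM_1$ core records and $|F|\binom rsq^sM_2$ cover records. The table has two properties, both preserved by adding copies of cover records.

**(P1)** *If $|S\cap f|\le s$ for every edge $f$, then $k(S,D)\ge M_2$.* A core record $t_{f,x}$ agrees on $S$ with the cover record obtained by zeroing $r-s$ entries of $x$ outside $S$. So every class contains a cover record and all its copies.

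**(P2)** *If $f\subseteq S$, then each core record of $f$ lies in a class of $(S,D)$ of size $M_1$.* Its signature determines both $f$ and $x$.

*(2) Constants.* Fix a rational $\tau\in(0,b)$ with $(\beta+2)\tau<\zeta$. For integers $p,Q\ge2$ and $1\le j<p/\alpha$, put $s=r-j(Q-1)$. Then

$$\frac sr=1-\frac jp\Big(1-\frac1Q\Big)>\frac1\beta,$$

and $s/r$ can be made arbitrarily close to $1/\beta$. Choose the integers so that $\beta-\tau\le r/s<\beta$. Let $\nu=1-\alpha j/p>0$, take $\sigma$ from the cited theorem, and set $\eta_0=\sigma/5$.

*(3) Sizes and costs.* Put

$$n=\big\lceil(2^{r+2}|F|)^{1/\tau}\big\rceil,\quad q=\big\lfloor n^{(b-\tau)/s}\big\rfloor,\quad M_1=\Big\lceil\frac{n^{1-a}}{4|F|q^r}\Big\rceil,\quad M_2=\lceil n^{1-b}\rceil.$$

We have $q^r\le n^{\beta(b-\tau)}\le n^{1-a-\tau}$ and $4|F|\le n^\tau$. So the fraction defining $M_1$ is at least 1, and the number of core records lies between $n^{1-a}/4$ and $n^{1-a}/2$. The number of cover records is at most $2^{r+1}|F|n^{1-\tau}\le n/2$. Add copies of one cover record to reach exactly $n$ records. The construction takes polynomial time.

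Since $q\ge\frac12n^{(b-\tau)/s}$, $2^r\le n^\tau$ and $b<1$,

$$M_1\le\frac{n^{1-a}}{q^r}\le n^{\tau+1-a-(b-\tau)(\beta-\tau)}\le n^{1-a-\beta b+(\beta+2)\tau}<n^{1-a-\beta b+\zeta}.\tag{3}$$

Set $c(T)=|T|$, $w(Y)=|V|\cdot|Y|$ and $\epsilon=j|V|/p$.

*(4) YES case.* Drop the $j$ smallest color classes and keep all records. The degradation is at most $\epsilon$, and every edge loses at least $j(Q-1)$ vertices. By (P1), $\mathrm{OPT}\le\ln(n/M_2)\le b\ln n$.

*(5) NO case.* Let $(S,R)$ be $(\alpha,\eta)$-feasible. The budget $\alpha\epsilon=(1-\nu)|V|$ cannot pay for any record, so $|D\setminus R|\le\eta n$. It also forces $|S|\ge\nu|V|$, so $S$ contains at least $\sigma|F|$ edges. These edges have at least $\sigma n^{1-a}/4>\eta n$ core records, one of which must remain in $R$. By (P2), $k(S,R)\le M_1$. Now (3) gives $\mathsf{risk}(S,R)>(\beta b+a-\zeta)\ln n$. □

## B PROOF OF PROPOSITION 2

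**Proof:** Apply the theorem of [15] with $p=Q\ge\max(2,2/\zeta)$ and $\nu=1/2$. Build the table of Appendix A, Step (1), with

$$r=p^2,\quad s=2p-1,\quad q=2^{r+1}|F|,\quad M_1=1,\quad M_2=q^{r-s}.$$

Its size satisfies $q^r\le n\le2^{r+1}|F|q^r=q^{r+1}$. Let the utility be the number of edges that meet $S$, plus $|R|$. Put $\epsilon=1/(2\alpha)$ and $\eta=\sigma/2^{r+2}$. Degradation at most $\alpha\epsilon$ then means that $S$ meets every edge and no record is dropped.

*YES case.* A single color class meets every edge in at least $p-1\ge1$ and at most $p^2-(p-1)^2=s$ vertices. By (P1),

$$\mathrm{OPT}\le(s+1)\ln q\le(2/p)\ln n\le\zeta\ln n.$$

*NO case.* If $S$ meets every edge, its complement contains no edge, so $|S|>|V|/2$. Hence $S$ contains at least $\sigma|F|$ edges. By (P2), at least $\sigma|F|q^r\ge\sigma n/2^{r+1}>\eta n$ records are singletons, and one survives eviction. □

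## C PROOF OF LEMMA 3

**Proof:** If $\rho=0$, the right side is 0 by convention and the claim is trivial. Otherwise let $Z=A_{S\cap S^*}(X)$. Since $A_S(X)$ determines $X$, the chain rule gives

$$H(X\mid Z)=\sum_{i\in S}H\big(A_i(X)\mid Z,\ A_j(X):j\in S\text{ before }i\big)\le\sum_{i\in S\setminus S^*}h_i.$$

Indeed, the terms with $i\in S^*$ vanish, and conditioning on $Z$ cannot increase the others.

Given $X\in R^*$, the record $X$ is uniform on $\rho N$ records, and $Z$ takes at most $K$ values. Therefore

$$H(X\mid Z)\ge H\big(X\mid Z,\mathbf 1[X\in R^*]\big)\ge\rho\,H(X\mid Z,\ X\in R^*)\ge\rho\big(\ln(\rho N)-\ln K\big).$$

Combining the two bounds proves the lemma. □

## D PROOF OF THEOREM 4

We use two standard results.

- **Lovász extension [16].** For submodular $c$ with $c(\emptyset)=0$, the value $\hat c(z)$ is the maximum of $\langle v,z\rangle$ over the vectors $v$ of marginal values along orderings of the ground set. Sorting $z$ in decreasing order gives a maximizer. Hence $P_0$ is a polytope with PTIME separation.
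- **Ellipsoid method [17, Theorem 6.4.1].** Let a polyhedron be defined by rational inequalities of encoding length at most $L$, and be given by a separation oracle. One can find a point in it, or decide that it is empty, in oracle time polynomial in $L$ and the dimension.

**Proof:** Let $P_K$ be the intersection of $P_0$ with the cuts (2) of all witnesses with $N>(2\beta K)^\beta$. We compute the $g_i$ by a fixed PTIME rule, so there are finitely many cuts, each of polynomial encoding length.

*(1) The cuts are valid.* Let $(S^*,R^*)$ be feasible with at most $K$ classes. Let $z^*$ and $y^*$ be the indicator vectors of $E\setminus S^*$ and $D\setminus R^*$. Then $(z^*,y^*)\in P_0$.

Consider a cut, and write $\rho=\rho(y^*)=|W\cap R^*|/N$. From $N>(2\beta K)^\beta$ we get $\ln(N/K)\ge(\ln N)/\alpha+\ln(2\beta)$. Lemma 3 and the inequality $\ln x\ge1-1/x$ give

$$\sum_{i\in S}h_iz_i^*\ \ge\ \frac\rho\alpha\ln N+\rho\ln(2\beta\rho)\ \ge\ \frac\rho\alpha\ln N+\rho-\frac1{2\beta}.$$

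This also holds for $\rho=0$. As $\sum_{i\in S}h_i=\ln N$, it rearranges to

$$\rho+\sum_{i\in S}h_i\Big(\frac\rho\alpha-z_i^*\Big)\le\frac1{2\beta}.$$

Each bracket is at most 1, so replacing $h_i$ by $g_i$ adds at most $1/(2\beta)$ in total. Thus (2) holds, and $(z^*,y^*)\in P_K$.

*(2) Rounding is cheap.* Let $(z,y)\in P_0$. Each $S_u$ is a view, by the precedence constraints. Draw $u$ uniformly from $[1/\beta,1]$, an interval of length $1/\alpha$.

The function $u\mapsto c(\{i:z_i\ge u/\alpha\})$ is nonincreasing. Its mean on $[1/\beta,1]$ is therefore at most its mean on $[0,1]$, so

$$\mathbb E\,c(E\setminus S_u)\le\alpha\int_0^{1/\alpha}c(\{i:z_i\ge\theta\})\,d\theta\le\alpha\,\hat c(z).$$

Substituting $\theta=1-u$ gives

$$\mathbb E\,w(D\setminus R_u)=\alpha\int_0^{1/\alpha}w(\{t:y_t>\theta\})\,d\theta\le\alpha\,\hat w(y).$$

So the threshold chosen in line 2 has $\Delta U(S_u,R_u)\le\alpha\epsilon$. It can be found in PTIME, since only $O(|E|+n)$ distinct pairs $(S_u,R_u)$ occur.

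*(3) The cut in line 3 is violated.* Since $W\subseteq R_u$, we have $\rho(y)\ge u\ge1/\beta$. Every $i\in S_u$ has $z_i<u/\alpha\le\rho(y)/\alpha$. The $g_i$ are nonnegative and sum to at least $\ln N>0$. Hence the left side of (2) exceeds $1/\beta$.

*(4) Termination.* Fix $K$. Until line 4 is reached, every answer is a violated inequality of $P_K$, so the ellipsoid method sees a correct separation oracle. The test in line 3 can be done exactly by comparing integer powers. Within polynomial time, the run therefore reaches line 4, reports $P_K=\emptyset$, or outputs a point of $P_K$. Such a point violates no inequality, so processing it also reaches line 4.

Let $(S^*,R^*)$ be optimal, and put $K^*=\max(1,N(S^*,R^*))$. By Step (1), $P_{K^*}\neq\emptyset$. With inequality (1), the algorithm stops at some $K\le K^*\le e^{\mathrm{OPT}}\le n$.

*(5) Eviction.* Line 4 removes at most $N$ classes, each of size below $\eta n/N$. By Step (2), the output is $(\alpha,\eta)$-feasible. If it is empty, its risk is 0. Otherwise

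$$\mathsf{risk}\le\ln(N/\eta)\le\beta\ln K+\beta\ln(2\beta)+\ln(1/\eta),$$

and $\ln K\le\mathrm{OPT}$ gives the bound.

*(6) Joint degradation.* Suppose that $\Delta U(S,R)=f((E\setminus S)\cup(D\setminus R))$, where $f$ satisfies the assumptions made on $c$. In $P_0$, use the constraint $\hat f(z,y)\le\epsilon$. Only Step (2) changes.

Take $u=\alpha/(\alpha+1)$, which lies in $[1/\beta,1]$. Every withheld refinement and record then has coordinate at least $1/(\alpha+1)$. By monotonicity, $\hat f(z,y)\ge\Delta U(S_u,R_u)/(\alpha+1)$, so the degradation is at most $(\alpha+1)\epsilon$. □

*The audit certificate.* A run that reports $P_{K-1}=\emptyset$ is also a correct run for the polyhedron defined only by the inequalities it received. That system is therefore infeasible. By Step (1), every feasible dataset has at least $K$ classes, and inequality (1) gives $\mathrm{OPT}\ge\ln K$.

## E PROOFS OF THEOREM 5 AND COROLLARY 6

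**Proof of Theorem 5:** *(1) The view.* Choose a rational $\lambda$ with

$$\ln n+\delta/3\ \le\ \alpha\lambda\epsilon\ \le\ \ln n+2\delta/3.$$

The function $\Phi(S)=H(S)+\lambda c(E\setminus S)$ is submodular. Its Lovász extension is convex and can be evaluated to any precision. It can thus be minimized to any additive accuracy in PTIME over $\{x\in[0,1]^E:x_i\ge x_j\text{ for }i\prec j\}$ [17, Section 4.3]. The level sets of such an $x$ are views, and the extension is the average of $\Phi$ over them. We can therefore find a view $S$ that minimizes $\Phi$ among views to within $\delta/3$.

*(2) Degradation.* Comparing $S$ with $E$ gives

$$\lambda c(E\setminus S)\le\Phi(S)\le H(E)+\delta/3\le\ln n+\delta/3\le\alpha\lambda\epsilon.$$

*(3) Excess.* Let $S^*$ be a view with $c(E\setminus S^*)\le\epsilon$. Then $S\cap S^*$ is a view. By subadditivity, $c(E\setminus(S\cap S^*))\le c(E\setminus S)+\epsilon$. Comparing $S$ with $S\cap S^*$ gives

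$$H(S)-H(S\cap S^*)\le\lambda\epsilon+\delta/3\le(\ln n)/\alpha+\delta.$$

*(4) Tightness.* Let $m=\lfloor\alpha\rfloor+1$ and $D=\{1,\dots,q\}^m$. Take the $m$ coordinates as refinements, with no precedence constraints, and let $c(T)=\epsilon|T|$. A view within budget $\alpha\epsilon$ keeps some coordinate $i$. Against $S^*=E\setminus\{i\}$, the entropy difference is $\ln q=(\ln n)/m$. □

**Proof of Corollary 6:** If $k=1$, nothing is evicted, so assume $k\ge2$. Let $(S^*,R^*)$ be the given feasible dataset, and let $R=\{t:k_S(t)\ge k\}$. By Theorem 5,

$$\sum_{t\in D}\ln\frac{k_{S\cap S^*}(t)}{k_S(t)}=n\big(H(S)-H(S\cap S^*)\big)\le\frac{\eta n}{k}.$$

All terms are nonnegative. Each $t\in R^*\setminus R$ has $k_{S\cap S^*}(t)\ge k$ and $k_S(t)\le k-1$, so it contributes at least $\ln\frac{k}{k-1}\ge1/k$. Hence $|R^*\setminus R|\le\eta n$.

For $R'=R\cup R^*$, we have $\Delta U(S,R')\le\alpha\epsilon+w(D\setminus R^*)\le(\alpha+1)\epsilon$. Thus $(S,R)$ is $(\alpha+1,\eta)$-feasible. □
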